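# How Long to Wait Before Asking for Help: Four Rates for Proactive Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that can get stuck has to decide when to call a human. An early call wastes an intervention, a late call wastes time, and the agent finds out which happened only when the human arrives. We determine, up to logarithmic factors, the minimax number of false alarms plus stuck steps over $T$ steps. We assume that labels are correct, that the reversibility function belongs to a known class, and that the same controller is restarted at each reset. Every class then has one of four rates: constant, $T^{1/3}$, $T^{1/2}$ or $T$. Three combinatorial dimensions decide which. The lower bounds hold for any agent, even if every visited state is labeled at the next reset. The upper bounds need one label per intervention, and they persist if the controller is updated at doubling times. For axis-aligned boxes the optimal rate is $T^{1/3}$, whereas the intervention rule of PAINT (Xie et al., 2022) costs $\Omega(\sqrt{T/\log T})$ in the worst case, however its classifier is trained.

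## 1 Introduction

A robot that has knocked an object out of reach can accomplish nothing until someone puts it back. To remove the need for constant supervision, Xie, Tajwar, Sharma and Finn [18] proposed PAINT. Their agent calls for help when a learned classifier declares its state irreversible. The human then resets the environment and labels the latest trial, using binary search to keep the number of labels logarithmic in its length. In their experiments the number of interventions levels off. They also note a weakness: if a new kind of failure appears late in training, the classifier can miss it and delay the call for a long time.

We ask how much of this difficulty any method must face. We count *false alarms*, which are calls from reversible states, and *stuck steps*, which are steps spent in irreversible states without calling. An agent that knew the reversibility function would incur neither.

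Suppose that this function lies in a known class $\mathcal H$, that labels are correct, and that the same controller is restarted at every reset. We show that the minimax total over $T$ steps takes one of four forms, up to logarithmic factors. The dimensions in the table are defined in Section 4.

| Condition on $\mathcal H$ | Example of reversible sets | Rate |
|---|---|---|
| finite ladder number | any finite family | $1$ |
| infinite ladder number, finite star number | axis-aligned boxes | $T^{1/3}$ |
| infinite star number, finite VC dimension | half-planes | $T^{1/2}$ |
| infinite VC dimension | convex sets in the plane | $T$ |

The cube root arises because asking for help also resets the environment. Picture a corridor of $n$ rooms, each taking about $\Delta$ steps to cross. One room may be a trap, which looks like a slow room. An impatient agent raises a false alarm in each room, and a patient one risks $\Delta$ stuck steps. Each alarm sends the agent back to the entrance, so the corridor takes about $n^2\Delta$ steps to explore. The two costs balance at $n\approx\Delta\approx T^{1/3}$.

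Matching these rates in every stochastic environment takes more work, because the agent's own calls cut off the data it needs. Our algorithms *replay* their earlier stopping rules on the current trajectory. The replay tells them how far along this trajectory their data can be trusted, and how much longer to wait.

The results bear on PAINT in three ways.

- **False alarms cannot level off for free.** Outside the first row of the table, a guarantee of boundedly many false alarms forces a linear number of stuck steps in some environment.
- **Binary search is not needed for these rates.** It suffices to learn whether each call was necessary.
- **The intervention rule can be improved polynomially.** On every class in the second row, calling according to a classifier and a timeout costs $\Omega(\sqrt{T/\log T})$ in the worst case.

## 2 Related Work

**Autonomous RL.** Leave No Trace [5] requests a reset when a learned backward policy fails, and PAINT [18] does so when a classifier fires. The analysis in [18] bounds the labels per trial and the planning loss of a uniformly accurate classifier. It does not bound false alarms or stuck time. Nguyen and Cheng [12] bound regret and resets in a model where the need for a reset is observed. Plaut et al. [13] obtain no-regret learning under irreversible dynamics by asking a mentor for actions, without resets.

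**Inspection schedules.** Trading inspections against undetected downtime is a classical problem in reliability theory [1, 10], and our objective comes from that tradition. Those schedules depend on elapsed time. Here the agent also observes states and must learn what they mean.

**Apple tasting.** In apple tasting [8], only one of two predictions reveals the label. Raman et al. [14] show that the realizable adversarial rates are $1$, $\sqrt T$ and $T$. The closest classification to ours is that of Devale, Phillips and Ramaswami [4], in which the learner chooses the order of the points. It also uses the VC dimension and a one-sided star number, and its rates are constant, at most logarithmic, square-root and linear. Neither model has trajectories or resets, and neither has a cube-root regime.

**Learning from censored sequences.** Čertík [3] studies runs that stop automatically at a classifier's first error, and extends the visible part of a sequence in stages. In our problem errors are silent, and choosing when to stop is the task. Our generalization lemma is a realizable-case relative of the norm comparison of Block, Rakhlin and Shetty [2]. We prove it directly with a ghost sample [17].

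## 3 Asking for Help in Irreversible Environments

Consider an MDP with state space $\mathcal S$ and start state $o$. Let $R(x)=1$ if $x=o$ or some policy leads from $x$ to $o$ with positive probability without a reset. Otherwise let $R(x)=0$ and call $x$ *irreversible*. Along a trajectory, $R$ almost surely never increases. We are given a class $\mathcal H\subseteq\{0,1\}^{\mathcal S}$ with at least two members, all satisfying $h(o)=1$. We identify $h$ with the set $h^{-1}(1)$ and make the usual measurability assumptions.

An *instance* consists of an MDP with $R\in\mathcal H$ and a *controller*. The controller is any randomized, history-dependent policy that starts afresh at each reset. It may, for example, alternate between forward and backward policies. Trials are therefore prefixes of independent copies of an infinite trajectory $X=(x_1,x_2,\dots)$ with $x_1=o$. We call $a$ the *age* of $x_a$, and write $\theta$ for the first irreversible age.

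A *monitor* knows $\mathcal H$ and the horizon $T$, but not the instance. At each step it sees the current state and either lets the controller act or calls for help. A call ends the trial and makes the next state $o$. The monitor may then request the value of $R$ at states of the trial just ended. It receives no other labels.

Let $F$ be the number of false alarms and $W$ the number of stuck steps among the $T$ steps. A false alarm costs as much as $\lambda$ stuck steps, where $\lambda$ is a positive integer. The minimax cost is

$$
\mathbb C_T(\mathcal H,\lambda)=\inf_{\text{monitor}}\ \sup_{\text{instance}}\ \mathbb E[\lambda F+W].
$$

Monitors may be randomized. Throughout, $T\ge400$, logarithms have base two, and the constants in $O$ and $\Omega$ are universal.

## 4 Preliminaries

Let $z_1,\dots,z_n$ be states that all belong to some $h_0\in\mathcal H$.

- They form a **ladder** if, for each $k$, some $h_k\in\mathcal H$ excludes $z_k$ and contains $z_1,\dots,z_{k-1}$.
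- They form a **star** if, for each $k$, some $h_k\in\mathcal H$ excludes $z_k$ and contains all the other $z_i$.

The *ladder number* $\mathfrak e$ and the *star number* $\mathfrak s$ are the suprema of the sizes of ladders and stars. They are one-sided versions of the eluder dimension [11, 15] and of the star number of [7]; see Hanneke [6]. If $d$ is the VC dimension, then $1\le d\le\mathfrak s\le\mathfrak e$. We use Sauer's lemma [16]: a class of VC dimension $v$ induces at most $(n+1)^v$ patterns on $n$ points.

For a finite set $V$ of reversible states, the *closure* [9] is

$$
\operatorname{cl}(V)=\bigcap\{h\in\mathcal H:V\subseteq h\}.
$$

Every state in it is reversible. The family of these closures has VC dimension at most $\mathfrak s$ [4, 6]. Indeed, a set shattered by closures lies in $R$. A closure that omits just one of its points lies in some $h\in\mathcal H$ that omits the same point, so the set is a star.

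## 5 Optimal Rates for Proactive Interventions

We give one family of hard environments in Section 5.1 and two monitors in Sections 5.2 and 5.3. Section 5.4 combines them. The longer proofs are in Appendix A.

### 5.1 Hiding Traps in Slow Corridors

An **$(n,w,q)$-array** consists of distinct states $z(i,a)\neq o$, for $i\le w$ and $a\le n$. Its $w$ rows are divided into $q$ groups of equal size. We require the following for every set $K$ of array states with at most one state in each group. Some $h_K\in\mathcal H$ excludes $K$ and contains every $z(i,a)$ for which none of $z(i,1),\dots,z(i,a)$ lies in $K$.

A ladder is an $(n,1,1)$-array, a star is a $(1,w,1)$-array, and a shattered set is a $(1,w,w)$-array.

**Theorem 5.1.** *Suppose that $\mathcal H$ has an $(n,w,q)$-array and that $\Delta$ is a positive integer with $T\ge400\,wn^2\Delta$. For every monitor there is an instance with a single action on which*

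$$
\mathbb EF>\frac{wn}{200}\qquad\text{or}\qquad \mathbb EW>\frac{q\Delta}{100}.
$$

Since there is only one action, the bound also applies to agents that choose their own actions. The monitor may request every label of every completed trial.

**Corollary 5.2.** *Suppose that a monitor has $\mathbb EF\le f$ on all instances, where $f$ is a positive integer. If $\mathfrak e=\infty$, some instance has $\mathbb EW\ge\frac1{100}\lfloor T/(4000f)^2\rfloor$. If $\mathfrak s=\infty$, some instance has $\mathbb EW\ge\frac1{100}\lfloor T/(80000f)\rfloor$.*

*Proof.* Apply Theorem 5.1 to a ladder or a star of size $200f$, with the largest admissible $\Delta$. If no $\Delta$ is admissible, the claimed bound is zero. ∎

### 5.2 Waiting Beyond the Certified States

Both monitors work in epochs $r=0,1,\dots$. Epoch $r$ has $J$ phases, each consisting of $m=2^r$ trials. All trials of phase $j$ use the same stopping rule, which calls at age $b_j(X)$. Phase indices always refer to the current epoch.

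The first monitor never calls inside the closure of the states that it has confirmed as reversible. Waiting a fixed time after every exit from this set would pay for every true failure. Instead, it asks how many of its earlier rules would have reached the exit point *on the present trajectory*, and halves its patience for each one.

> **Algorithm 1** (parameters $J,\Delta$). In phase $j$:
>
> 1. Let $C_j$ be the closure of all states from trials that ended in a false alarm before this phase, including those of earlier epochs.
> 2. Let $u_j(X)$ be the first age at which $X$ is outside $C_j$.
> 3. If $u_j=u_1$, call at age $b_j=u_j$.
> 4. Otherwise let $c_j=|\{k<j:b_k(X)\ge u_j(X)\}|$, and call at age $b_j=u_j+\lfloor 2^{-c_j}\Delta\rfloor$.

The closures grow, so $u_1\le\dots\le u_j$. Hence $b_1,\dots,b_j$ can all be computed by age $u_j$. Only the label of the last state of each trial is used.

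**Theorem 5.3.** *If $\mathfrak s<\infty$, a deterministic monitor that requests one label per intervention achieves, on every instance,*

$$
\mathbb E[\lambda F+W]=O\!\left((\lambda^2\mathfrak s^2T)^{1/3}\log^{4/3}T+\lambda\mathfrak s\log^3T\right).
$$

### 5.3 Extending the Reach of a Classifier

When $\mathfrak s=\infty$, the closure may never generalize to unseen states. The second monitor uses an ordinary classifier, but trusts it only as far as its earlier rules would have followed the present trajectory. We say that $g$ *flags* age $a$ if $g(x_a)=0$.

> **Algorithm 2** (parameters $B,\Delta$; set $L=B\Delta$ and $J=2B+1$). In phase $j$:
>
> 1. Choose any $g_j\in\mathcal H$ consistent with all labels collected before this phase.
> 2. Let $\gamma(X)$ be the first age flagged by $g_1$. The *checkpoints* of $X$ are $\Delta,2\Delta,\dots,L$, together with $\gamma$ if $\gamma\le L$.
> 3. Let $M_j=\max_{k<j}b_k(X)$, with $M_1=0$. Call at the first age $a\le M_j$ flagged by $g_j$, if there is one.
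> 4. Otherwise, if $M_j<L$, *advance*: call at the first checkpoint after $M_j$. If $M_j=L$, call at age $L$.
> 5. Label the last $\min(\Delta,b_j)$ states of the trial by binary search.

This rule can be run online. Whether $a$ is a checkpoint depends only on $x_1,\dots,x_a$, and by induction the same is true of whether $a\le M_j$.

**Theorem 5.4.** *If $d<\infty$, a deterministic monitor that requests at most $\lceil\log(\lambda+1)\rceil$ labels per intervention achieves, on every instance,*

$$
\mathbb E[\lambda F+W]=O\!\left(\sqrt{\lambda dT}\,\log T\right).
$$

### 5.4 Combining the Bounds

**Theorem 5.5 (four rates).** *Write $\mathbb C_T=\mathbb C_T(\mathcal H,1)$. Every class falls into exactly one of the following cases.*

1. *If $\mathfrak e<\infty$, then $\mathbb C_T\le\mathfrak e$.*
2. *If $\mathfrak e=\infty$ and $\mathfrak s<\infty$, then $\mathbb C_T=\Omega(T^{1/3})$ and $\mathbb C_T=O((\mathfrak s^2T)^{1/3}\log^{4/3}T+\mathfrak s\log^3T)$.*
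3. *If $\mathfrak s=\infty$ and $d<\infty$, then $\mathbb C_T=\Omega(\sqrt T)$ and $\mathbb C_T=O(\sqrt{dT}\log T)$.*
4. *If $d=\infty$, then $\mathbb C_T=\Theta(T)$.*

*The upper bounds use only the label of the state at which each call is made.*

*Proof.* In case 1, call at the first state outside the closure of the states at which earlier false alarms occurred. Then $W=0$, and the false-alarm states form a ladder. The other upper bounds come from Theorems 5.3 and 5.4 and from never calling.

For the lower bounds, Theorem 5.1 gives the following whenever $T\ge400\lambda q$ and the required array exists:

$$
w=q,\quad n=\left\lfloor\left(\tfrac{T}{400\lambda q}\right)^{1/3}\right\rfloor,\quad\Delta=\lambda n
\quad\Longrightarrow\quad\mathbb C_T(\mathcal H,\lambda)=\Omega\big((\lambda^2q^2T)^{1/3}\big),\tag{1}
$$

$$
n=1,\quad \frac wq=\left\lfloor\left(\tfrac{T}{400\lambda q}\right)^{1/2}\right\rfloor,\quad\Delta=\frac{\lambda w}q
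\quad\Longrightarrow\quad\mathbb C_T(\mathcal H,\lambda)=\Omega\big(\sqrt{\lambda qT}\big).\tag{2}
$$

Cases 2 and 3 follow with $q=\lambda=1$. For case 4, take $n=\Delta=1$ and $w=q=\lfloor T/400\rfloor$. ∎

**Updating the controller.** Divide time into periods of doubling length. At the end of each period, force a call, restart the monitor, and install any new controller computed from the data so far. Theorems 5.3 and 5.4 apply conditionally in each period. Summing them preserves the leading terms and multiplies the additive term by $O(\log T)$. The forced calls cost $O(\lambda\log T)$. The monitor of case 1 needs no restarts.

Some restriction on updates is necessary. Let $\mathcal S=[0,1]$, $o=0$ and $R=[0,\tau]$, with $\tau$ uniform. The action at $o$ selects the next state. Other reversible states return to $o$, and irreversible states are absorbing. If the controller bisects for $\tau$ across trials, each state it selects is irreversible with conditional probability $1/2$. Every monitor then has linear cost, although $\mathfrak s=1$.

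## 6 Examples and Comparisons

### 6.1 Boxes and Halfspaces

For two standard classes we also obtain the dependence on the dimension and on the price of a false alarm.

**Corollary 6.1.** *Let $\mathcal S=\mathbb R^k$, $o=0$ and $T\ge400\lambda k$. Up to factors polylogarithmic in $T$, the minimax cost is $(\lambda^2k^2T)^{1/3}$ for axis-aligned boxes containing $o$. For halfspaces containing $o$, with $k\ge2$, it is $\sqrt{\lambda kT}$.*

*Proof.* Each point of a star for boxes is the unique extreme point in one of the $2k$ coordinate directions, so $\mathfrak s\le2k$. Let $z(i,a)$ be $a$ times the $i$th basis vector. These points form an $(n,k,k)$-array for every $n$. Apply Theorem 5.3 and (1).

Halfspaces have $d\le k+1$. Take $q=\lfloor k/2\rfloor$ orthogonal coordinate planes, and place $w/q$ distinct points on the unit circle of each. Given $K$, put $v=\sum_{z\in K}z$. Then $\langle v,z\rangle=1$ on $K$, and $\langle v,z\rangle<1$ at all the other points and at $o$. This gives a $(1,w,q)$-array. Apply Theorem 5.4 and (2). ∎

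### 6.2 Comparison with Classifier Rules

A *classifier rule* has a fixed number $N_{\rm ex}\ge0$ of exploration steps. Before each trial it chooses a set $G\subseteq\mathcal S$ and a timeout $L\le\infty$, as arbitrary randomized functions of the past. It calls $N_{\rm ex}$ steps after first entering $G$, or at age $L$ if that is earlier. This covers the intervention rule of PAINT with any architecture, training procedure and threshold, including the scheduled resets used in its experiments.

**Theorem 6.2.** *If $\mathfrak e=\infty$, every classifier rule has $\mathbb E[F+W]=\Omega(\sqrt{T/\log T})$ on some instance with a single action.*

Thus, even for thresholds on a line, a better classifier alone cannot reach the optimal rate.

## 7 Discussion

We classified the cost of learning when to ask for help, under realizability, correct labels and a fixed or rarely updated controller. Up to logarithmic factors, one label per intervention attains the same four rates as full annotation. The form of the stopping rule, by contrast, can change the exponent.

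Several limitations remain. We do not know whether the logarithmic factors are needed. The dependence on $\mathfrak s$ and $d$ is matched for boxes and halfspaces, but not for every class. The lower bounds are minimax, so the hard instance depends on $T$, and they do not contradict the plateaus observed in [18]. We make no claim about computational efficiency for general classes. Finally, we have not studied how quickly the controller learns to avoid irreversible states.

## A Appendix: Proofs

### A.1 Hiding Traps in Slow Corridors

*Proof of Theorem 5.1.* Put $N=wn$, and let $\kappa=N/q$ be the number of states in a group. Draw $K$ at random. Independently, each group has no trap with probability $1/2$, and otherwise has one uniformly chosen trap.

Given $K$, define a Markov chain as follows.

- States outside $h_K$ are absorbing.
- From $o$ the chain moves to $z(i,1)$, with $i$ uniform.
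- At an array state $z(i,a)\in h_K$ it stays with probability $1-1/\Delta$. When it leaves and $a<n$, it moves to $o$ with probability $1/n$ and to $z(i,a+1)$ otherwise. When it leaves and $a=n$, it moves to $o$.
- All other states of $h_K$ move to $o$.

The reversibility function of this chain is $h_K$. A visited state is irreversible exactly when it lies in $K$.

Expectations below include the draw of $K$, and the monitor's random seed is drawn in advance. Suppose, for a contradiction, that $\mathbb EF\le N/200$ and $\mathbb EW\le q\Delta/100$.

A *discovery* is a first visit to an array state, at a time $t\le T/2$, such that no trap of its group was visited earlier. Let $V$ be the number of discoveries.

**Each discovery is costly.** At a discovery, condition on the history, the seed and the labels of all previously visited states. The likelihood of the history depends on $K$ only through those labels. Suppose that $u$ states of the group had not been visited earlier, counting the present one. The present state is then a trap with probability

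$$
\frac{1/(2\kappa)}{1/2+u/(2\kappa)}=\frac1{\kappa+u}\in\left[\frac1{2\kappa},\frac12\right].
$$

The history and the seed determine whether the monitor would call during steps $t,\dots,t+\Delta-1$ if the state did not change. These steps lie within the horizon.

If it would call, a false alarm occurs at this state with probability at least $\frac12(1-1/\Delta)^{\Delta-1}\ge\frac16$. If it would not, $\Delta$ stuck steps occur at this state with probability at least $1/(2\kappa)$. Different discoveries concern different states, so

$$
\mathbb EV\le6\,\mathbb EF+\frac{2\kappa}\Delta\,\mathbb EW\le\frac N{20}.\tag{3}
$$

**There are many discoveries.** With probability at least $1/2$, at least half of the groups are trap-free. Fix such a $K$.

A *pass* begins at each visit to $o$ and ends just before the next. Passes are prefixes of independent excursions of the chain. Let $Q$ count the passes that begin by time $T/2$ while fewer than $N/4$ discoveries have been made.

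When a counted pass begins, fewer than $w/4$ rows of trap-free groups have been fully visited. Hence at least $w/4$ such rows contain an unvisited state. With conditional probability at least $\frac14(1-1/n)^{n-1}\ge\frac1{12}$, the underlying excursion traverses one of these rows completely. The pass then reaches an unvisited state of a trap-free group or ends in a false alarm.

All counted passes except the last finish by time $T/2$, and together they contain fewer than $N/4$ discoveries. Therefore

$$
\mathbb E[Q\mid K]\le12\left(\mathbb E[F\mid K]+N/4+1\right).
$$

An excursion spends at most $1+n\Delta$ expected steps at reversible states. Every other step of a pass is a stuck step or its final call. If $V<N/4$, the counted passes cover the first $\lfloor T/2\rfloor$ steps. Whether a pass is counted is determined before it begins, so

$$
\lfloor T/2\rfloor\,\mathbb P(V<N/4\mid K)\le3n\Delta\,\mathbb E[Q\mid K]+\mathbb E[W\mid K].
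$$

Integrate over the event that at least half of the groups are trap-free. The right side contributes at most

$$
36n\Delta\left(\frac N{200}+\frac N4+1\right)+\frac{q\Delta}{100}\le46Nn\Delta,
$$

while $\lfloor T/2\rfloor\ge200Nn\Delta$. It follows that $\mathbb P(V\ge N/4)\ge\frac12-\frac{46}{200}>\frac14$. Thus $\mathbb EV>N/16$, contradicting (3). ∎

### A.2 Learning from Adaptively Stopped Trials

For the upper bounds, replace each state of age greater than $T$ by a dummy irreversible state that every hypothesis excludes. Nothing within the horizon changes, and now $\theta\le T+1$.

We let the monitor run on $T$ independent trajectories $X^{(1)},\dots,X^{(T)}$, ignoring the horizon. The symbols $\mathbb P_X$ and $\mathbb E_X$ refer to a fresh trajectory, with the monitor's data held fixed. We say that $g$ *errs* at age $a$ if $g(x_a)\ne R(x_a)$.

**Lemma A.1.** *Let $\mathcal G$ have VC dimension at most $v$, where $v\ge1$. For each $k$, let $A_k$ be a map from trajectories to subsets of $\{1,\dots,T\}$, determined by $X^{(1)},\dots,X^{(k-1)}$. For each $i$, let $\hat g_i\in\mathcal G$ be determined by $X^{(1)},\dots,X^{(i)}$. Suppose that, for all $k\le i$, it makes no error on $X^{(k)}$ at the ages in $A_k(X^{(k)})$. Then*

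$$
D=\max_{i\le T}\sum_{k\le i}\mathbb P_X\big(\hat g_i\text{ errs at some age in }A_k(X)\big)
$$

*satisfies $\mathbb ED\le5v\log T$.*

*Proof.* Draw $2T$ independent trajectories in $T$ pairs. In pair $k$, a fair coin selects the real trajectory $X^{(k)}$, and the other is its ghost. For $g\in\mathcal G$, let $\alpha_k(g)$ indicate an error on the real trajectory at an age selected by $A_k$. Define $\alpha'_k(g)$ likewise for the ghost.

Fix the pairs and $g$. The first $k-1$ coins determine $A_k$, and the $k$th coin exchanges $\alpha_k$ and $\alpha'_k$. The conditional mean of $(1-\alpha_k)2^{\alpha'_k}$ is therefore $1$, $1$ or $0$, according as zero, one or two members of the pair have an error. Hence $\prod_{k\le i}(1-\alpha_k)2^{\alpha'_k}$ has mean at most one.

This product depends on $g$ only through its pattern on at most $2T^2$ states. Summing over patterns, and using $\alpha_k(\hat g_i)=0$, gives

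$$
\mathbb E\prod_{k\le i}2^{\alpha'_k(\hat g_i)}\le(2T^2+1)^v\le T^{4v}.
$$

Given all the real trajectories, the ghosts are independent fresh trajectories. Write $\pi_k$ for the $k$th probability in the statement. The conditional mean of the last product is $\prod_k(1+\pi_k)\ge2^{\sum_k\pi_k}$. Summing over $i$ yields $\mathbb E2^D\le T^{5v}$, and Jensen's inequality finishes the proof. ∎

**Accounting for time.** Call a trial, phase or epoch *live* if it begins within the horizon. A live epoch has index $r\le\log T$.

The earlier trials determine both whether a trial is live and which rule it uses. In an expected sum over live trials, we may therefore replace each trial's cost or length by its $\mathbb E_X$-mean. When bounding costs, we charge every live phase for all $m$ of its trials.

With our parameters, each trial has length at most $2T+1$. The live trials thus have total length at most $3T$. Writing $\Lambda_r=2^r\sum_{j\le J}\mathbb E_Xb_j$ for epoch $r$, we obtain

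$$
\mathbb E\sum_{r:\ \text{epoch }r+1\text{ is live}}\Lambda_r\le3T.\tag{4}
$$

### A.3 Waiting Beyond the Certified States

*Proof of Theorem 5.3.* Set

$$
J=\left\lceil\left(\frac T{\lambda\mathfrak s\log^2T}\right)^{1/3}\right\rceil+12+\lceil8\log T\rceil,\qquad\Delta=\lambda J.
$$

We prove the bound $O(\lambda J\mathfrak s\log^2T)$, which gives the theorem. If $\Delta>T$, never calling achieves it. Otherwise run Algorithm 1. In every epoch, $u_1\le u_2\le\dots\le\theta$.

**Cost of an epoch.** Call $X$ *settled* if $u_1=\theta$, and let $p_r=\mathbb P_X(u_1<\theta)$ in epoch $r$. A settled trajectory has $b_j=\theta$ in every phase and costs nothing.

Call phase $j$ an *overshoot* for $X$ if $b_j\ge\theta$. At the $i$th overshoot we have $c_j\ge i-1$, so

$$
u_j\le\theta\le b_j\le u_j+2^{1-i}\Delta.\tag{5}
$$

Summed over the phases, a trajectory therefore incurs at most $2\Delta$ stuck steps and at most $J$ false alarms. Consequently,

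$$
\mathbb E[\lambda F+W]\le3\lambda J\;\mathbb E\sum_{r\text{ live}}2^rp_r.\tag{6}
$$

**Bad phases are rare.** Call phase $j$ *bad* for $X$ if $u_j\le b_k<\theta$ for some $k<j$, and *good* otherwise. Apply Lemma A.1 to the family of closures. For a trial with rule $b$, select the ages $1,\dots,b$ if $b<\theta$, and no ages otherwise.

In a bad phase, $C_j$ errs at an age selected by an earlier phase. Each earlier phase contributed $m$ trials. Thus every live phase satisfies

$$
\mathbb P_X(j\text{ is bad})\le D/m,\qquad\text{where }\ \mathbb ED\le5\mathfrak s\log T.\tag{7}
$$

**Trajectories that remain unsettled use much time.** Suppose that epoch $r+1$ is live. Fix an $X$ that is unsettled in that epoch and has at least $J/2$ good phases in epoch $r$. Then $u_j<\theta$ throughout epoch $r$. Its good phases are of four kinds.

1. *Phases with $u_j=u_1$.* Only $j=1$ qualifies, since for $j>1$ the inequality $u_j=b_1<\theta$ makes the phase bad.

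2. *Overshoots.* By (5) and $\theta-u_j\ge1$, there are at most $1+\log\Delta$ overshoots in total.

3. *Other phases with $c_j=c\ge1$.* Because the phase is good, $c$ equals the number of earlier overshoots. Applying (5) to the latest one gives $\theta\le u_j+2^{1-c}\Delta$. If $j<j'$ were two such phases with the same $c$, then $u_{j'}>b_j$, and so
$$
\theta\ge b_{j'}+1\ge u_j+2\big(\lfloor2^{-c}\Delta\rfloor+1\big)>u_j+2^{1-c}\Delta.
$$
This is a contradiction. Hence there are at most $1+\log\Delta$ phases of this kind.

4. *The remaining phases, which have $b_j=u_j+\Delta<\theta$.* There are at least $J/2-3-2\log\Delta\ge J/4$ of them. In each, $u_j$ exceeds the stopping age of the previous one. The $i$th therefore has $b_j\ge i\Delta$.

It follows that $\sum_jb_j\ge\Delta J^2/32$ for this $X$. By (7) and Markov's inequality, the probability of more than $J/2$ bad phases is at most $2D/m$. Hence $\Lambda_r\ge(2^rp_{r+1}-2D)\Delta J^2/32$, that is,

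$$
2^{r+1}p_{r+1}\le4D+\frac{64\Lambda_r}{\Delta J^2}.
$$

Sum over the live epochs, using $p_0\le1$ and (4):

$$
\mathbb E\sum_{r\text{ live}}2^rp_r\le1+20\mathfrak s\log^2T+\frac{192T}{\lambda J^3}\le213\,\mathfrak s\log^2T.
$$

Substituting in (6) completes the proof. ∎

### A.4 Extending the Reach of a Classifier

*Proof of Theorem 5.4.* If $\lambda d\log^2T>T$, never calling suffices. Otherwise run Algorithm 2 with

$$
\Delta=\lambda,\qquad B=\left\lceil\sqrt{T/(\lambda d\log^2T)}\right\rceil.
$$

Then $L\le2T/(d\log^2T)\le T$. The last $\Delta$ states have at most $\Delta+1$ monotone labelings, which gives the stated number of queries.

Fix an epoch and a trajectory $X$, and put $\ell=\min(\theta,L)$. The checkpoints divide the ages $1,\dots,L$ into at most $B+1$ *segments*. Each ends at a checkpoint and has length at most $\Delta$. The reach $M_j$ grows only at an advance, which adds one segment. That segment lies among the ages labeled by the rule of the advancing phase.

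Let $Z_j$ count the segments within $\{1,\dots,M_j\}$ on which $g_j$ errs. We also use this notation for $j=J+1$, with $g_{J+1}$ the first classifier of the next epoch. Distinct segments were added by distinct phases. Lemma A.1, applied to the labeled ages, therefore gives

$$
\mathbb E_XZ_j\le D/m,\qquad\text{where }\ \mathbb ED\le5d\log T,\tag{8}
$$

for each live phase, and also for $j=J+1$ if the next epoch is live.

Call phase $j$ *good* if $Z_j=0$, and *bad* otherwise. A good phase is an advance if $M_j<\ell$, and has $b_j=\ell$ if $M_j\ge\ell$. Let $Z$ be the sum of $Z_j$ over the live phases $j\le J$. Let $I$ indicate that $\min(\gamma,L)\ne\ell$, and put $p_r=\mathbb E_XI$.

**Stuck steps.** In a bad phase, every stuck step of age at most $M_j$ is an error of $g_j$. There are at most $\Delta Z_j$ of these, and at most $\Delta$ later ones.

A good phase has stuck steps only if it advances with $M_j<\theta<b_j$. This happens at most once. It also requires that $\theta<L$ is not a checkpoint, so $I=1$. The stuck steps of $X$, summed over the live phases, are thus at most

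$$
2\Delta Z+\Delta I.\tag{9}
$$

**False alarms.** At most $T/L$ calls within the horizon occur at age $L$. Every other false alarm has $b_j<\ell$. It occurs in a bad phase, or in an advance to a checkpoint below $\ell$. Each checkpoint is the end of at most one advance, and $\gamma<\ell$ implies $I=1$. These false alarms, summed over the live phases, number at most

$$
Z+\ell/\Delta+I.\tag{10}
$$

**Bounding $I$ and $\ell$ from the preceding epoch.** Suppose that epoch $r+1$ is live, and consider epoch $r$. If $Z_{J+1}=0$ and $M_{J+1}\ge\ell$, then $I=0$ in the next epoch. If $M_{J+1}<\ell$, every good phase was an advance, so $Z\ge J-(B+1)=B$. By (8) and Markov's inequality, $p_{r+1}\le D/m+JD/(Bm)\le4D/m$. Therefore

$$
2^{r+1}p_{r+1}\le8D.\tag{11}
$$

Moreover, at least $B-Z$ phases are good and have $M_j\ge\ell$. Hence $\sum_jb_j\ge B\ell-LZ$. Divide by $L=B\Delta$ and take the $\mathbb E_X$-mean to obtain

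$$
2^{r+1}\,\mathbb E_X\ell/\Delta\le2\Lambda_r/L+2JD.\tag{12}
$$

In epoch zero we use $p_0\le1$ and $\ell/\Delta\le B$.

Now multiply the means of (9) and (10) by $2^r$, and sum over the at most $1+\log T$ live epochs. By (4), (8), (11) and (12),

$$
\mathbb EW=O(Ld\log^2T),\qquad\mathbb EF=O(T/L+Bd\log^2T).
$$

Since $L=\lambda B$, the total cost is $O(T/B+\lambda Bd\log^2T)=O(\sqrt{\lambda dT}\log T)$. ∎

### A.5 Comparison with Classifier Rules

*Proof of Theorem 6.2.* We treat the two ranges of $N_{\rm ex}$ separately.

**With exploration steps.** Suppose that $N_{\rm ex}\ge1$. Choose $h\in\mathcal H$ and $z\notin h$. From $o$, move to $o$ or $z$ with equal probability. States outside $h$ are absorbing, and the other states move to $o$.

Within a trial, the rule decides whether to call at the next step before it sees the next state. Each visit to $o$ before time $T$ therefore either is a false alarm or is followed by a step of expected cost $1/2$. Each unit of cost is counted at most twice. So the number $N_o$ of visits to $o$ satisfies $\mathbb EN_o\le1+4\mathbb E[F+W]$. Since $T\le W+2N_o$, the expected cost is at least $(T-2)/9$.

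**Without exploration steps.** Suppose that $N_{\rm ex}=0$. Put

$$
k=\lceil\log T\rceil+1,\qquad n=\left\lfloor\sqrt{T/(k+3)}\right\rfloor,\qquad\zeta=2^{k+1}-1\ge4n.
$$

Take a ladder $z_1,\dots,z_{(k+1)n}$ with witnesses $h_0,h_1,\dots$, and write $y_u=z_{kn+u}$ for $1\le u\le n$. For each witness $h$, define a chain as follows.

- States outside $h$ are absorbing.
- From $o$, choose an offset $i\in\{0,\dots,k\}$ with probability $2^i/\zeta$, and move to $z_{(k-i)n+1}$.
- From a ladder state in $h$, move to $o$ with probability $\eta$, and otherwise to the next ladder state. The successor of the last one is $o$.
- All other states of $h$ move to $o$.

For $\eta>0$ the reversibility function is $h$. With the labels fixed by $h$, the expected cost is a polynomial in $\eta$. It therefore suffices to bound it from below at $\eta=0$.

Work under $h_0$, and assume $\mathbb EF\le n/20$, since otherwise we are done. An uninterrupted trial with offset $i$ reaches $y_u$ at age $1+in+u$. Let $E_u$ be the event that $y_u$ is visited in one of the first $n$ trials. On $E_u$, its first visit occurs by time $(k+2)n^2\le T-n$. If $E_n$ fails, there are $n$ false alarms within the horizon. Hence $\mathbb P(E_u)\ge\mathbb P(E_n)\ge0.95$.

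Call the first visit to $y_u$ *late* if its age exceeds $L-n$, where $L$ is that trial's timeout. Condition on a past in which $y_u$ is unvisited, and on the next trial's $G$ and $L$. The offsets for which this trial reaches $y_u$ form an initial segment $\{0,\dots,i^*\}$, possibly empty. This is because a smaller offset shortens the path and only removes states from it. Only the offset $i^*$ can give a late visit, and

$$
\mathbb P(i=i^*)=\tfrac12\,\mathbb P(i\le i^*)+\frac1{2\zeta}.
$$

Summing over the first $n$ trials gives

$$
\mathbb P(E_u,\text{ and the first visit is not late})\ge\tfrac12\,\mathbb P(E_u)-\frac n{2\zeta}\ge0.35.
$$

A first visit with $y_u\in G$ is a false alarm. Since $\mathbb EF\le n/20$, some $u$ has such a visit with probability at most $0.05$. For this $u$, with probability at least $0.3$, the first visit occurs by time $T-n$, is not late, and has $y_u\notin G$.

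Under $h_{kn+u}$, the history has the same law up to that visit, and $y_u$ is absorbing. On this event the rule incurs at least $n$ stuck steps. Thus $\mathbb EW\ge0.3\,n=\Omega(\sqrt{T/\log T})$. ∎
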